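# EVERY CLADE PERSISTS: AVOIDING HOMOGENIZATION IN THE WRIGHT–GÖDEL MACHINE WITHOUT AN ARCHIVE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wright–Gödel Machine (WGM) chooses which archived agent to modify by combining EXP3 weights, clade statistics and uniform exploration. It is known to avoid *genetic homogenization*, the concentration of reproduction in one lineage, provided that its archive stays diverse forever. However, the archive is itself produced by the selection rule, and we show that this hypothesis can have probability zero: under stationary Bernoulli lineage rewards, WGM can homogenize almost surely. We then prove a guarantee for the unmodified algorithm that assumes nothing about the composition of the archive. Its main hypotheses are that the environment does not read the family tree and that the outcome distributions of different parents have a bounded, or slowly growing, likelihood ratio. The environment may be adaptive and non-stationary. Almost surely, the clade of *every* archived agent then receives a *linear* number of expansions. Without the archive hypothesis, only a sublinear bound in expectation was known. Neither main hypothesis can be dropped. The proof shows that the future of the search carries little information about which old agent produced which child.

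## 1 INTRODUCTION

An archive-based self-improving agent stores the designs it has discovered and repeatedly picks one to modify (Zhang et al., 2026; Wang et al., 2025). Storing a design is useful only if the search returns to it. The WGM paper (Anonymous, 2026) formalizes the failure to do so as genetic homogenization and proposes a parent-selection rule with a uniform exploration share $\gamma$.

Its main theorem says that WGM does not homogenize under an *archive assumption*: two lineages permanently hold constant fractions of the archive, and archived designs stay apart on average. Without this assumption, it guarantees a lineage $\Omega(T^{\alpha\gamma})$ of the first $T$ expansions in expectation, where $\alpha$ bounds the admission probability from below. Since $\alpha\gamma<1$, this bound is compatible with complete homogenization. Whether WGM keeps its own archive diverse is left open.

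We answer this question with conditions on the self-modification operator and the evaluations. Our contributions are as follows:

- **The archive assumption can fail almost surely.** For every $\gamma\in(0,1)$, WGM homogenizes on an instance of the reward model that the WGM paper uses against Thompson sampling (Proposition 1).
- **Every clade keeps a positive share.** For a class of adaptive environments, we remove the archive assumption and improve $\Omega(T^{\alpha\gamma})$ in expectation to $\Omega(T)$ almost surely, at every depth of the tree (Theorem 1). The analysis covers the actual weights, clade statistics and additional evaluations.
- **Both structural hypotheses are needed.** In particular, the likelihood ratio between parents may grow like a small power of time, but not like a power above one (Corollary 1).

## 2 PRELIMINARY AND CHALLENGES

### 2.1 The Wright–Gödel Machine

We study the sequential form of WGM, with expansions indexed by $t\ge t_0$. The archive $\mathcal A_t$ before expansion $t$ is a tree with root $a_0$ and size $N_t\le t$. The initial archive is fixed, and each of its non-root agents has been evaluated at least once. Later agents are named by the expansion that created them.

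Expansion $t$ has three stages.

1. A parent $a_t\sim\pi_t$ is drawn.
2. An *outcome* $y_t$, in a standard Borel space, is produced. It specifies the design of the child $b_t$, whether the child is admitted, and its results on $M$ tasks. The reward $r_t$ is the fraction solved, or zero if the child is not executable.
3. One archived agent is evaluated on one more task. We write $z_t$ for this agent and its result. WGM chooses the agent by a best arm identification (BAI) rule that uses only each agent's own evaluations.

Let $\mathcal F_t$ be the history through expansion $t$. The clade $\mathcal C_t(a)$ consists of $a$ and its archived descendants. If it has $S$ successes in $n$ evaluations, its score is $\rho_{a,t}=(S+1)/(n+2)$. For a fixed $\gamma\in(0,1)$, WGM uses

$$\pi_{a,t}=\frac{\gamma}{N_t}+(1-\gamma)\frac{x_{a,t}}{Z_t},\qquad x_{a,t}=w_{a,t}\rho_{a,t},\qquad Z_t=\sum_{a\in\mathcal A_t}x_{a,t}. \tag{1}$$

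Weights start at one and are updated as in EXP3 (Auer et al., 2002):

$$w_{a,t+1}=w_{a,t}\exp\big(r_t\lambda_{a,t}\mathbf 1\{a_t=a\}\big),\qquad \lambda_{a,t}=\frac{\gamma}{N_t\pi_{a,t}}\le 1. \tag{2}$$

We set $w_{a,t}=1$ before $a$ is born. For a set $H$ of agents, $w_t(H)$ and $\pi_t(H)$ denote sums over $H$.

A *lineage* is the clade of a child of $a_0$; the root forms a lineage by itself. Let $q_c(T)$ be the fraction of the first $T$ parents that belong to lineage $c$. For a symmetric difference $d$ with values in $[0,1]$, the two diversity measures are

$$L(T)=\frac1{\sum_c q_c(T)^2},\qquad D(T)=\frac1{T^2}\sum_{s,t\le T}d(a_s,a_t). \tag{3}$$

Homogenization means that $L(T)\to1$ in probability.

### 2.2 Challenges in Removing the Archive Assumption

The lineage part of the archive assumption is close to its conclusion. Apart from the founder and the initial agents, every member of lineage $c$ was produced by a selection from $c$. Hence $Tq_c(T)\ge|\mathcal A_{T+1}\cap c|-O(1)$. When the archive grows linearly, two lineages with constant archive shares therefore exclude homogenization under *every* selection rule. The substantive task is to show that these shares stay positive.

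The exploration floor alone cannot do this, since it returns to a lineage only a fraction $\gamma$ of its archive share. The reward-driven part of Eq. 1 must supply the rest. That part is hard to track: a score depends on a whole subtree, each weight update depends on the whole archive through $Z_t$, and BAI reacts discontinuously to the evaluations.

## 3 METHODOLOGY

We first describe the environment (Section 3.1). We then show that some restriction on it is necessary (Section 3.2), state the guarantee (Section 3.3) and outline its proof (Section 3.4).

### 3.1 Problem Reformulation

Let $K_t(a,\cdot)$ be the law of $y_t$ given $\mathcal F_{t-1}$ and $a_t=a$. The *environment* consists of these kernels and the conditional laws of the $z_t$. We seek conditions on the environment alone.

**Definition 1** (Record)**.** The record before expansion $t$ is $(y_u,z_u)_{u<t}$. It lists the designs and evaluation results in order, and omits the parent links.

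### 3.2 Homogenization under a Permanent Advantage

**Assumption A** (One superior lineage)**.** All children are admitted and $N_t=t$. Evaluations are independent. They succeed with probability $1-\theta$ in one initial lineage $A\ne\{a_0\}$ and with probability $\theta$ everywhere else.

For $M=1$, this is an instance of the stationary lineage rewards in Assumption 1 of the WGM paper.

**Proposition 1** (WGM can homogenize)**.** *For every $\gamma\in(0,1)$ there is $\theta_0>0$ with the following property. Under Assumption A with $\theta\le\theta_0$, for every $M\ge1$ and every rule that chooses the additional evaluations from the past, almost surely*

$$1-q_A(T)=O\big(T^{-(1-\gamma)/6}\big).$$

*In particular $L(T)\to1$, and the archive assumption has probability zero.*

The proof is in Appendix B.2.

### 3.3 Reproduction Guarantee

In Assumption A, the other lineages can never acquire the advantage. The next assumption excludes this, while allowing a parent to influence its child strongly.

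**Assumption B** (Mutating environment)**.** There are constants $\alpha,\mu\in(0,1]$ and $\Lambda_0\ge1$ such that the following hold at every expansion.

1. *Ancestry blindness.* The family $(K_t(a,\cdot))_{a\in\mathcal A_t}$ is a measurable function of the record before $t$. The law of $z_t$ given $\mathcal F_{t-1},a_t,y_t$ depends only on that record and $y_t$.
2. *Bounded heritability.* For all $a,a'\in\mathcal A_t$,
$$K_t(a,\cdot)\le\Lambda_tK_t(a',\cdot),\qquad \Lambda_t=\Lambda_0t^{\beta},\qquad \beta=10^{-4}\alpha\gamma(1-\gamma).$$
3. *Admission.* Under each $K_t(a,\cdot)$, the child is admitted with probability at least $\alpha$, and the expected reward is at most $\alpha$.
4. *Possible success.* Given the past, the parent and admission, the child solves at least one initial task with probability at least $\mu$. Given the past and the chosen agent, an additional evaluation succeeds with probability at least $\mu$.

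Condition 3 holds with $\alpha=1$ whenever all children are admitted. It also holds if children are admitted with a fixed probability and rejected children earn no reward. The BAI rule is a function of the record, up to random tie-breaking, so it is compatible with condition 1.

**Theorem 1** (Every clade persists)**.** *Fix any $\gamma\in(0,1)$ and $M\ge1$, and run WGM under Assumption B. The following hold almost surely.*

*(a) Every agent $v$ that is ever archived satisfies*

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbf 1\{a_t\in\mathcal C_t(v)\}>0,\qquad \liminf_{T\to\infty}\frac{|\mathcal C_T(v)|}{N_T}>0.$$

*(b) Infinitely many lineages are founded, and each lineage $c\neq\{a_0\}$ has $\liminf_T q_c(T)>0$. Hence $\liminf_T L(T)>1$.*

*(c) We have $\liminf_T D(T)>0$ if $d$ is the lineage indicator. The same holds for any $d$ for which there is $\delta>0$ with*

$$\mathbb E\big[d(a,b_t)\mathbf 1\{b_t\text{ admitted}\}\mid\mathcal F_{t-1}\big]\ge\delta\qquad\text{for all }t\text{ and }a\in\mathcal A_t. \tag{4}$$

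Thus the lineage balance assumed in the WGM paper becomes a conclusion, with a random constant, for every pair of non-root lineages. Some condition on $d$ is needed in (c), as $d\equiv0$ shows. The proof occupies Appendices B.3–B.6.

### 3.4 Overall Framework

Fix a clade, and let $p_t$ be the probability that $a_t$ lies in it, given $\mathcal F_{t-1}$ and $y_t$. The probability $p_T$ is a weighted average of the clade-membership indicators of earlier agents. We would like to replace the indicator for child $b_i$ by its conditional mean $p_i$. Then $p_T$ would be an average of its own past values and could not drift to zero.

The averaging weights depend on the future of $b_i$, so a martingale argument does not justify this replacement directly. We therefore hide the identity of every parent chosen from a set $H$ of old agents with total weight $h$. The hidden choices affect the rest of the search only through a slowly varying mixture of kernels. This mixture has an adequate description of about $\sqrt h$ bits, too few to bias a sum over about $h$ births substantially. Applying this along a chain of sets, from the clade up to the whole archive, gives an error that is small *relative to the clade*, however small its current share.

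## 4 EVALUATION

Our evaluation is analytical; we report no experiments.

### 4.1 Comparison of Guarantees

Table 1: **Guarantees for the WGM selection rule.**

| Result | Hypothesis | Covers | Expansions |
|---|---|---|---|
| WGM paper, Theorem 1 | archive stays diverse | the two lineages assumed large | $\Omega(T)$ almost surely |
| WGM paper, Proposition 2 | admission probability $\ge\alpha$ | every non-root lineage | $\Omega(T^{\alpha\gamma})$ in expectation |
| **Theorem 1** | Assumption B | **every clade** | **$\Omega(T)$ almost surely** |

Assumption B covers any fixed operator on a finite set of designs with positive success rates, provided that all children are admitted and every design can be produced from every parent. These probabilities may be arbitrarily small. The assumption also allows infinite design spaces, and operators and task distributions that adapt to all earlier designs and results.

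The hypotheses of the two main theorems are not nested. The earlier theorem allows any environment, but applies only to runs whose archive stays diverse.

### 4.2 Ablation of the Hypotheses

Modify Assumption A by giving each agent a tag that is part of its design. Agents tagged *good* succeed with probability $1-\theta$ and the others with probability $\theta$, where $0<\theta\le\theta_0$. Initially the good agents are those of $A$. The child $b_t$ copies its parent's tag, except that an independent coin flips it with probability $\epsilon_t\le1/2$.

**Corollary 1.** *Take $\alpha=1$ in the definition of $\beta$. If $\inf_t t^\beta\epsilon_t>0$, every clade almost surely keeps a positive share. If $\sum_t\epsilon_t<\infty$, then $L(T)\to1$ with positive probability. Theorem 1 becomes false if $\beta$ is replaced by any exponent above one, or if ancestry blindness is dropped.*

*Proof.* Conditions 1, 3 and 4 hold, and the likelihood ratio between parents is at most $1/\epsilon_t$. Theorem 1 gives the first claim. If $\sum_t\epsilon_t<\infty$, no flip occurs with positive probability, and conditionally on this event Proposition 1 applies. Taking $\epsilon_t=t^{-b}/2$ with $b>1$ gives the claim about exponents. Finally, the untagged environment of Assumption A, with outcomes consisting only of task results, satisfies conditions 2–4 with likelihood ratio at most $((1-\theta)/\theta)^M$. ∎

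## 5 CONCLUSION

Uniform exploration over the archive does not protect WGM from a permanent advantage held by one lineage. Under Assumption B, however, WGM maintains diversity on its own, and every clade receives a positive fraction of all expansions. The result is asymptotic: the fractions are random and we give no useful bound on them at practical budgets. We have not located the critical heritability exponent between $\beta$ and one, or determined how far conditions 3 and 4 can be relaxed.

## A RELATED WORK

### A.1 Self-Improving Agents

The algorithm, the diversity measures and the polynomial growth supplied by the floor are due to the WGM paper. Lemma 2 below is an almost-sure form of its Proposition 2. Harris (2026) studies lineages of self-designing programs in a deterministic infinite-population model and gives criteria for takeover, survival and extinction in terms of growth exponents. In that terminology, Theorem 1 says that every archived agent *prospers*, a property that growth exponents alone do not decide.

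### A.2 Coexistence in Growing Random Structures

For two types in preferential attachment with linear inheritance, Antunović et al. (2016) prove coexistence using a martingale for the type share. Jordan (2018) shows that the fitter type dominates when fitnesses differ. Proposition 1 is the counterpart of the latter result for WGM. Trees with degree-dependent attachment can be embedded in branching processes (Rudas et al., 2007). These methods rely on a low-dimensional state or on independent subtrees, and WGM in an adaptive environment provides neither.

### A.3 Bandit Methods and Adaptive Data Analysis

Fair bandit algorithms impose a minimum selection rate on each of a fixed set of arms (Patil et al., 2019; Chen et al., 2019). One could protect chosen lineages in this way by changing the algorithm. Theorem 1 concerns the existing rule, which has no such quotas.

The principle that a short description cannot create much bias comes from adaptive data analysis (Dwork et al., 2015; Russo & Zou, 2015). We obtain the short description by Maurey's sampling argument (Pisier, 1981). Bounded heritability is a two-sided Doeblin condition, familiar from the theory of Markov chains.

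## B PROOFS

### B.1 Tools

We use the Borel–Cantelli lemmas, including Lévy's conditional version, the strong law for bounded martingale differences, convergence of $L^2$-bounded martingales, and the following results.

- **Azuma (1967).** Martingale differences with $|X_i|\le b_i$ satisfy $\Pr(|\sum X_i|>x)\le2\exp(-x^2/(2\sum b_i^2))$.
- **McDiarmid (1989).** A function of $n$ independent variables that changes by at most $b$ when one variable changes exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nb^2))$.
- **Robbins & Siegmund (1971).** If $Y_t,\xi_t,\xi_t'\ge0$ are adapted to $(\mathcal G_t)$ and $\mathbb E[Y_{t+1}\mid\mathcal G_t]\le(1+\xi_t)Y_t+\xi_t'$, then $Y_t$ has a finite limit almost surely on $\{\sum(\xi_t+\xi'_t)<\infty\}$.

**Lemma 1.** *Let $X_1,\dots,X_n\in[0,b]$ be adapted to a filtration, and let $m$ be the sum of their conditional means. For $\eta\in(0,1]$ and $t>1$,*

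$$\Pr\Big(\Big|\sum_iX_i-m\Big|>\eta m+\frac{b\log^2t}{\eta}\Big)\le2e^{-\log^2t}.$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, each of the variables $\exp(\pm\eta(\sum X_i-m)/b-\eta^2m/b)$ has mean at most one. Apply Markov's inequality. ∎

By Borel–Cantelli, Lemma 1 may be applied to polynomially many sums for each $t$, and almost surely all the bounds hold for all large $t$.

Put $\tau(s,t)=\sum_{u=s}^{t-1}1/N_u$, so that $\tau(s,t)\ge\log(t/s)$.

**Lemma 2.** *Suppose that children are admitted with conditional probability at least $\alpha$. Let $C_t\subseteq\mathcal A_t$ be a set that is nonempty at some fixed time and then grows by receiving each newly admitted child of its members. Almost surely, $\log|C_t|\ge(1-o(1))\gamma\alpha\,\tau(t_0,t)$.*

*Proof.* The size $n_t=|C_t|$ increases with conditional probability at least $\gamma\alpha n_t/N_t\ge\gamma\alpha/t$, so $n_t\to\infty$. The increment of $\log n_t$ has conditional mean at least

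$$\frac{\gamma\alpha n_t}{N_t}\log\Big(1+\frac1{n_t}\Big)=(1-o(1))\frac{\gamma\alpha}{N_t}.$$

The squared increments sum to at most $\sum_n n^{-2}$, so the martingale part converges. ∎

### B.2 Proof of Proposition 1

Let $A_t$ be the superior lineage and $B_t=\mathcal A_t\setminus A_t$. Each set receives the new children of its members. By Lemma 2, both have size at least $t^{\gamma-o(1)}$.

**Clade scores.** Give the $j$-th member of $A$ an independent infinite sequence of task results, which its evaluations read in order. Let

$$X_j=\sup_{n\ge0}\big(\text{failures among its first }n\text{ results}-n/20\big).$$

Apart from finitely many initial agents, the $X_j$ are i.i.d. For $\theta\le1/40$ they have exponential tails. Under the monotone coupling in $\theta$ they decrease to zero as $\theta\downarrow0$. Choose $\theta_0$ so small that $\mathbb EX_j\le1/2000$.

Call $a\in A_t$ *bad* if more than a tenth of the evaluations in its clade are failures. Every member of the clade has been evaluated, so the $X_j$ in a bad clade sum to at least $1/20$ of its size. The maximal bad clades are disjoint and contain all bad agents. By the strong law, the number of bad agents is therefore at most

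$$20\sum_{j\le|A_t|}X_j\le(0.01+o(1))|A_t|.$$

Every other agent of $A_t$ has $\rho_{a,t}\ge\min_{n\ge1}(0.9n+1)/(n+2)=19/30$. The same argument applies to $B_t\setminus\{a_0\}$ with successes and failures exchanged. Eventually, then,

$$\sum_{a\in A_t}\rho_{a,t}\ge0.6|A_t|,\qquad\sum_{a\in B_t}\rho_{a,t}\le0.4|B_t|. \tag{B.1}$$

**Weights in $B$.** Let $k=\lceil16/\gamma\rceil$. Require also that $\theta_0\le1/300$ and $(e^k-1)\theta_0\le1$. A parent in $B$ has expected reward $\theta$. By Eq. 2 and convexity, each $a\in B_u$ satisfies

$$\mathbb E[w_{a,u+1}^k\mid\mathcal F_{u-1}]\le w_{a,u}^k\big(1+(e^k-1)\gamma\theta/u\big)\le w_{a,u}^k(1+1/u).$$

Hence $\Pr(\max_{a\in B_t}w_{a,t}>t^{4/k})\le t^{-2}$, and eventually all weights in $B_t$ are at most $t^{\gamma/4}$.

Put $Y_t=w_t(B_t)-|B_t|$ and $t'=\lceil t/2\rceil$. An increment of $Y$ is nonnegative and at most twice the weight of the selected member of $B$. At time $u$ its conditional mean is at most $2\gamma\theta(Y_u+|B_u|)/u$. Lemma 1, applied to the increments truncated at $2t^{\gamma/4}$, gives eventually

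$$Y_t-Y_{t'}\le4\gamma\theta(Y_t+|B_t|)+2t^{\gamma/4}\log^2t.$$

The floor and Lemma 1 with $\eta=1/2$ also give $|B_t|\ge(1+\gamma/4)|B_{t'}|$ eventually. Since $(1+\gamma/4)^{-1}\le1-\gamma/5$,

$$(1-4\gamma\theta)\frac{Y_t}{|B_t|}\le\Big(1-\frac\gamma5\Big)\frac{Y_{t'}}{|B_{t'}|}+4\gamma\theta+o(1).$$

This recursion is a contraction, so $\limsup Y_t/|B_t|\le4\theta/(1/5-4\theta)<0.1$.

**Takeover.** We have $\rho\le w\rho\le\rho+w-1$. By Eq. B.1, eventually $\sum_{A_t}x_{a,t}\ge0.6|A_t|$ and $\sum_{B_t}x_{a,t}\le0.5|B_t|$. Eq. 1 then gives

$$\frac{\pi_t(A_t)}{|A_t|}-\frac{\pi_t(B_t)}{|B_t|}\ge\frac{0.1(1-\gamma)}{0.6|A_t|+0.5|B_t|}\ge\frac{1-\gamma}{6t}.$$

The left side is the conditional mean increment of $\sum_{n<|A_t|}1/n-\sum_{n<|B_t|}1/n$. The squared increments of this process sum to at most $2\sum_n n^{-2}$, so its martingale part converges. Thus $\log(|A_t|/|B_t|)\ge\frac{1-\gamma}6\log t-O(1)$. Every selection outside $A$ adds an agent to $B$, which proves the claim. ∎

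### B.3 Regularity of the Weights

From now on Assumption B holds. Write $W_t=w_t(\mathcal A_t)$.

**Lemma 3.** *Almost surely, uniformly over $a\in\mathcal A_t$ and $t_0\le s\le t$:*

*(a) $N_t\ge(\alpha-o(1))t$ and $\rho_{a,t}\ge t^{-o(1)}$;*

*(b) $W_t\le t^{1+o(1)}$ and $t^{-o(1)}w_{a,t}\le t\pi_{a,t}\le t^{o(1)}w_{a,t}$;*

*(c) $w_{a,t}\le t^{o(1)}w_{a,s}e^{\gamma\alpha\tau(s,t)}\le t^{o(1)}w_{a,s}(t/s)^\gamma$.*

*Proof.* (a) The bound on $N_t$ follows from the martingale strong law. For the scores, refine the filtration by revealing in turn the parent, the admission decision, the initial results, the additionally evaluated agent and its result. Suppose the clade of $a$ has received $n$ updates, each an initial batch or an additional evaluation. By condition 4 and Lemma 1, it has at least $\mu n/2-2\log^2t$ successes. It has at most $Mn+O(1)$ evaluations, so $\rho_{a,t}=\Omega(1/\log^2t)$ uniformly.

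(b) We use the following observation. Suppose that $Y_t,\xi_t,\xi'_t\ge0$ are $\mathcal F_{t-1}$-measurable and

$$\mathbb E[Y_{t+1}\mid\mathcal F_{t-1}]\le(1+\xi_t)Y_t+\xi'_t,\qquad \xi_t\le1/t\text{ eventually},\qquad \xi_t'\le t^{o(1)}. \tag{B.2}$$

Applying Robbins–Siegmund to $Y_t/t^{1+\eta}$ for each rational $\eta>0$ gives $Y_t\le t^{1+o(1)}$.

Let $U_t=\sum_{a\in\mathcal A_t}\sqrt{w_{a,t}}$. Since $e^{x/2}-1\le x$ on $[0,1]$ and expected rewards are at most $\alpha$, Eq. B.2 holds for $U_t$ with $\xi_t=\gamma\alpha/N_t$ and $\xi'_t=1$. So $U_t\le t^{1+o(1)}$.

Next, $e^x-1\le x+x^2$ on $[0,1]$ gives

$$\mathbb E[W_{t+1}-W_t\mid\mathcal F_{t-1}]\le1+\frac{\gamma\alpha}{N_t}\Big(W_t+\sum_aw_{a,t}\lambda_{a,t}\Big).$$

By Eq. 1 and $Z_t\le W_t$,

$$w_{a,t}\lambda_{a,t}\le\kappa_tW_t,\qquad\kappa_t=\frac{\gamma}{(1-\gamma)N_t\min_a\rho_{a,t}}\le t^{-1+o(1)}. \tag{B.3}$$

As $\lambda_{a,t}\le\sqrt{\lambda_{a,t}}$, it follows that

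$$\sum_aw_{a,t}\lambda_{a,t}\le U_t\sqrt{\kappa_tW_t}\le(1-\gamma)W_t+\frac{\kappa_tU_t^2}{4(1-\gamma)}.$$

Thus $W_t$ satisfies Eq. B.2 with $\xi_t=\gamma(2-\gamma)\alpha/N_t$, because $\gamma(2-\gamma)<1$. Hence $W_t\le t^{1+o(1)}$. Together with (a), this gives $Z_t=t^{1+o(1)}$ and the bounds on $\pi_{a,t}$.

(c) Fix a rational $\eta\in(0,1)$. The variables

$$r_u\lambda_{a,u}\mathbf 1\{a_u=a,\ \lambda_{a,u}\le t^{-\eta}\}$$

are at most $t^{-\eta}$ and have conditional means at most $\gamma\alpha/N_u$. By Lemma 1, for large $t$ their sum over any interval $[s,t)$ is at most $(1+\eta)\gamma\alpha\tau(s,t)+1$.

By Eq. B.3, the maximum of $w_{a,u}\lambda_{a,u}$ over $u\le t$ and $a\in\mathcal A_u$ is at most $t^{o(1)}$. So once $w_{a,u}\ge t^{2\eta}$, every later increment of $\log w_a$ up to time $t$ is counted in this sum. A single update multiplies a weight by at most $e$. Therefore

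$$w_{a,t}\le e^2t^{2\eta}w_{a,s}e^{(1+\eta)\gamma\alpha\tau(s,t)}.$$

By (a), $\alpha\tau(s,t)\le\log(t/s)+o(\log t)$ uniformly in $s$. Letting $\eta\downarrow0$ proves (c). ∎

**Posterior probabilities.** Fix an initial agent, or the child of a fixed expansion, and call it $v$. All almost-sure statements about $v$ are made on the event that it is archived. Write $C_t=\mathcal C_t(v)$.

Let $\nu_t=K_t(a_0,\cdot)$. Choose measurable densities $k_t(a,\cdot)$ of $K_t(a,\cdot)$ with respect to $\nu_t$, with values in $[1/\Lambda_t,\Lambda_t]$. The law of $a_t$ given $\mathcal F_{t-1}$ and $y_t$, and its mass on the clade, are

$$\omega_t(a)=\frac{\pi_{a,t}k_t(a,y_t)}{\sum_{a'}\pi_{a',t}k_t(a',y_t)},\qquad p_t=\omega_t(C_t). \tag{B.4}$$

Thus $\Lambda_t^{-2}\le\omega_t(a)/\pi_{a,t}\le\Lambda_t^2$. For a rejected child $b_i$ we set $\omega_t(b_i)=0$.

**The regular event.** For a horizon $T$, put

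$$R=T^{\alpha\gamma/400},\qquad s_0=\lceil T/R\rceil,\qquad\Lambda=\Lambda_T.$$

Throughout, $T$ exceeds a sufficiently large constant. The choice of $\beta$ gives $\Lambda^4\le R^{(1-\gamma)/4}$. Let $G_T$ be the event that the following hold for all $u\in[s_0,T]$ and $a\in\mathcal A_u$:

- **(G1)** $\rho_{a,u}\ge\Lambda/R$, $\ \min(N_u,Z_u)\ge T/R^2$, and $W_u\le RT$;
- **(G2)** $w_{a,T}\le Rw_{a,s_0}$;
- **(G3)** both $T\pi_{a,u}$ and $T\omega_u(a)$ lie in $[w_{a,u}/R,\ R^2w_{a,u}]$;
- **(G4)** $|C_u|\ge R^{200}$ and $w_{a,u}\le R|C_u|$;
- **(G5)** $\pi_T(\mathcal A_{s_0})\le R^{-(1-\gamma)/2}$.

Almost surely, $G_T$ holds for all large $T$. Indeed, (G1)–(G3) follow from Lemma 3. For (G4), Lemma 2 gives $|C_u|\ge u^{-o(1)}e^{\gamma\alpha\tau(t_0,u)}\ge u^{\gamma\alpha-o(1)}$, while Lemma 3(c) gives $w_{a,u}\le u^{o(1)}e^{\gamma\alpha\tau(t_0,u)}$. For (G5), Lemma 3 gives

$$\pi_T(\mathcal A_{s_0})\le T^{-1+o(1)}R^\gamma W_{s_0}\le T^{o(1)}R^{-(1-\gamma)}.$$

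### B.4 Hiding the Parents

Fix an interval $I=[s,s')$ with $s_0\le s<s'\le T$. For $C_s\subseteq H\subseteq\mathcal A_s$, define

$$S_I(H)=\sum_{i\in I}\omega_T(b_i)\,\frac{\omega_i(C_s)}{\omega_i(H)}\,\mathbf 1\{a_i\in H\}. \tag{B.5}$$

For $H=C_s$, this is the mass at time $T$ of the children born to $C_s$ during $I$. The next lemma shows that enlarging $H$ barely changes it. Call $H$ *ancestral* if it contains all ancestors of its members.

**Lemma 4.** *Let $H'\subseteq H\subseteq\mathcal A_s$ be $\mathcal F_{s-1}$-measurable. Outside an event of probability at most $3e^{-\log^2T}$, the following holds. If $G_T$ occurs, $C_s\subseteq H'$, $H$ is ancestral and $w_s(H)\le R^2w_s(H')$, then*

$$|S_I(H')-S_I(H)|\le R^{26}\,w_s(C_s)^{3/4}/T.$$

*Proof.* Condition on $\mathcal F_{s-1}$, and let $P$ be the conditional law of expansions $s,\dots,T$. Put $h=w_s(H)$ and $g=w_s(C_s)$. We may assume the conditions on $H,H'$, and that $1\le g\le h\le RT$.

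Let $\sigma_u=a_u$ if $a_u\notin H$, and $\sigma_u=*$ otherwise. Call $(\sigma_u,y_u,z_u)_{s\le u\le T}$ the *visible process*. Its past determines the record, and hence $\mathcal A_u$, $\nu_u$ and $k_u$. It also determines $\rho_{a,u}$ for every $a\notin H$: since $H$ is ancestral, the clade of such an agent lies outside $H$, so every birth into it is visible.

**Step 1: a short description of $H$.** The weights and scores of $H$ enter the law of $(\sigma_u,y_u)$ through

$$F_u(y)=\sum_{a\in H}x_{a,u}k_u(a,y).$$

Put $V=R^2h$ and $n=\lceil\sqrt h\rceil$. A *code* is a list of $n$ triples $(a^j,u^j,\iota^j)\in H\times\{s,\dots,T\}\times\{-1,0,1\}$. There are at most $(3T^2)^n\le e^{R\sqrt h}$ codes. A code defines

$$\widetilde F_u(y)=\frac Vn\sum_{j=1}^n\iota^j\,\mathbf 1\{u^j\le u\}\,k_u(a^j,y).$$

Let $\widehat F_u$ be $\widetilde F_u$ truncated to $[h/R,R^2h]$. Call the code *accurate* for a run if

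$$\|\widehat F_u-F_u\|_{L^2(\nu_u)}\le R^3h^{3/4}\qquad\text{for all }u\in[s,T]. \tag{B.6}$$

We claim that every run in $G_T$ has an accurate code. Fix such a run. Put $\dot x_{a,s}=x_{a,s}$ and $\dot x_{a,u}=x_{a,u}-x_{a,u-1}$ for $u>s$. The $j$-th evaluation in a clade changes its score by at most $1/(j+2)$, so each score has total variation $O(\log T)$. Weights are nondecreasing, so (G2) gives

$$\sum_{a\in H}\sum_{u=s}^T|\dot x_{a,u}|\le O(\log T)\,w_T(H)\le V.$$

Draw the triples independently. Choose $(a,u,\operatorname{sign}\dot x_{a,u})$ with probability $|\dot x_{a,u}|/V$, and a triple with sign zero otherwise. Then $\widetilde F_u$ is an average of $n$ i.i.d. elements of $L^2(\nu_u)$ with mean $F_u$ and norm at most $\Lambda V$.

The norm $\|\widetilde F_u-F_u\|$ thus has mean at most $\Lambda V/\sqrt n$, and one triple changes it by at most $2\Lambda V/n$. By McDiarmid's inequality, it exceeds $(1+\log T)\Lambda V/\sqrt n$ with probability at most $e^{-(\log^2T)/2}<1/T$. This threshold is at most $R^3h^{3/4}$, so some code meets the latter bound for all $u$. By (G1) and (G2), $F_u$ takes values in $[h/R,R^2h]$, so truncation does not increase the error. This proves the claim.

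**Step 2: surrogate weights.** The true weights outside $H$ are not visible, because their updates involve $Z_u$. Given a code, define visible weights $\widehat w_{a,u}$ for $a\notin H$. Start from $\widehat w_{a,s}=w_{a,s}$, and apply Eqs. 1–2 with $\widehat w$ in place of $w$ and with

$$\widehat Z_u=\sum_{a\in\mathcal A_u\setminus H}\widehat w_{a,u}\rho_{a,u}+\int\widehat F_u\,d\nu_u$$

in place of $Z_u$. Put

$$e_{a,u}=\log\frac{\widehat w_{a,u}}{w_{a,u}},\qquad\Delta_u=\log\frac{\widehat Z_u}{Z_u},\qquad\mathcal E=\frac{R^{10}h^{3/4}}T\le\frac14.$$

We claim that on $G_T$, for an accurate code,

$$|e_{a,u}|\le\mathcal E\quad\text{and}\quad|\Delta_u|\le\mathcal E\qquad\text{for all }u\in[s,T]\text{ and }a\in\mathcal A_u\setminus H. \tag{B.7}$$

Suppose this holds at all times before $u$. If $a$ is selected at a time $i<u$, then $\log w_a$ increases by $\psi(\log(w_{a,i}/Z_i))$, where

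$$\psi(\xi)=\frac{r_i}{1+\gamma^{-1}(1-\gamma)N_i\rho_{a,i}e^\xi},\qquad0\le-\psi'\le\min\{1/4,\psi\}.$$

The increase of $\log\widehat w_a$ is the same function evaluated at $\log(\widehat w_{a,i}/\widehat Z_i)$. By the mean value theorem,

$$e_{a,i+1}=(1-\vartheta_i)e_{a,i}+\vartheta_i\Delta_i,$$

where $\vartheta_i\in[0,1/4]$ is the value of $-\psi'$ at a point between the two arguments. These arguments differ by at most $1/2$. Since $|\psi'|\le\psi$, we get $\vartheta_i\le2\log(w_{a,i+1}/w_{a,i})$.

By (G2), the $\vartheta_i$ belonging to $a$ sum to at most $2\log R$. Moreover,

$$\mathcal E-|e_{a,i+1}|\ge(1-\vartheta_i)(\mathcal E-|e_{a,i}|)\ge e^{-2\vartheta_i}(\mathcal E-|e_{a,i}|).$$

Starting from $e_{a,s}=0$, this gives $|e_{a,u}|\le(1-R^{-4})\mathcal E$. By Eq. B.6 and (G1), $|\int(\widehat F_u-F_u)\,d\nu_u|\le R^{-5}\mathcal EZ_u$. Hence

$$|\Delta_u|\le(1-R^{-4})\mathcal E+4R^{-5}\mathcal E\le\mathcal E,$$

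which closes the induction.

**Step 3: change of measure.** Take densities with respect to counting measure times $\nu_u$. Under $P$, the conditional density of $(\sigma_u,y_u)$ is $\gamma f^0+(1-\gamma)f/Z_u$. Here $f^0$ is the density under a uniformly chosen parent, and

$$f(a,y)=x_{a,u}k_u(a,y)\quad(a\notin H),\qquad f(*,y)=F_u(y).$$

For a fixed code, define $\widehat f$ in the same way from $\widehat w$ and $\widehat F_u$. Define a law $Q$ on complete runs by performing each expansion as follows:

- draw $(\sigma_u,y_u)$ from $\gamma f^0+(1-\gamma)\widehat f/\widehat Z_u$;
- if $\sigma_u=*$, choose $a_u=a\in H$ with probability $\omega_u(a)/\omega_u(H)$, computed from the complete history by Eqs. 1, 2 and B.4;
- draw $z_u$ from its true conditional law.

Only the first draw differs from $P$. Under $Q$, the first and third draws depend only on the visible past. Consequently, *given the entire visible process*, the hidden parents are still drawn one after another with probabilities $\omega_u(a)/\omega_u(H)$.

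Let $\chi_u^2$ be the chi-squared divergence of the first draw under $P$ from that under $Q$, that is, the variance under $Q$ of their density ratio. By convexity, removing the common part $\gamma f^0$ and renormalizing cannot decrease it. Bounding the resulting variance by the second moment about $\widehat Z_u/Z_u$ gives

$$\chi_u^2\le\frac{\widehat Z_u}{Z_u^2}\int\frac{(f-\widehat f)^2}{\widehat f}.$$

On $G_T$ and for an accurate code, Eq. B.7 gives $\widehat Z_u\le2Z_u$. The agents outside $H$ contribute at most $4\mathcal E^2\widehat Z_u$ to the integral, and the symbol $*$ contributes at most $(R/h)R^6h^{3/2}$. Using (G1) and $h\le RT$,

$$\sum_{u=s}^T\chi_u^2\le T\Big(16\mathcal E^2+\frac{2R^9\sqrt h}T\Big)\le R^{22}\sqrt h. \tag{B.8}$$

Let $\mathcal L=dP/dQ$. Its $u$-th factor has conditional mean $1+\chi_u^2$ under $P$, so $\mathcal L/\prod_u(1+\chi_u^2)$ has $P$-mean one. For any event $\mathcal B$ on which Eq. B.8 holds, Cauchy–Schwarz gives

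$$P(\mathcal B)^2\le Q(\mathcal B)\,\mathbb E_P[\mathcal L\mathbf 1_{\mathcal B}]\le Q(\mathcal B)\,e^{R^{22}\sqrt h}. \tag{B.9}$$

**Step 4: concentration.** We have $S_I(H')-S_I(H)=\sum_{i\in I}\omega_T(b_i)\zeta_i$, where

$$\zeta_i=\omega_i(C_s)\Big(\frac{\mathbf 1\{a_i\in H'\}}{\omega_i(H')}-\frac{\mathbf 1\{a_i\in H\}}{\omega_i(H)}\Big).$$

The variable $\zeta_i$ vanishes unless $\sigma_i=*$, and it has mean zero under the hidden draw. On $G_T$, (G2) and (G3) give

$$|\zeta_i|\le\frac{\omega_i(C_s)}{\omega_i(H')}\le\frac{R^6g}h. \tag{B.10}$$

Let $n_*$ be the number of $i\in I$ with $\sigma_i=*$. On $G_T$ we have $\sum_{i\in I}\pi_i(H)\le R^3h$. By Lemma 1, $P(G_T,\ n_*>R^4h)\le2e^{-\log^2T}$.

For admitted children put

$$\varphi_i=\frac{k_T(b_i,y_T)}\Lambda,\qquad\varphi_i'=w_{b_i,T}\rho_{b_i,T}\varphi_i,\qquad\widehat\varphi_i=\widehat w_{b_i,T}\rho_{b_i,T}\varphi_i,$$

and set all three to zero for rejected children. The coefficients $\varphi_i$ and $\widehat\varphi_i$ are functions of the visible process. On $G_T$ and for an accurate code, they are at most $2R$, and $|\varphi_i'-\widehat\varphi_i|\le2R\mathcal E$.

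For a fixed code, let $\mathcal B$ be the event that $G_T$ holds, the code is accurate, $n_*\le R^4h$, and

$$\max\Big\{\Big|\sum_{i\in I}\varphi_i\zeta_i\Big|,\ \Big|\sum_{i\in I}\widehat\varphi_i\zeta_i\Big|\Big\}>R^{21}gh^{-1/4}.$$

Under $Q$, condition on the visible process. If $n_*>R^4h$, or some $\widehat\varphi_i>2R$, then $\mathcal B$ is impossible. Otherwise, replace $\zeta_i$ by zero whenever the second inequality in Eq. B.10 fails. This is decided before the hidden draw and changes nothing on $\mathcal B$. Both sums are now martingales with at most $R^4h$ increments, each bounded by $2R^7g/h$. Azuma's inequality gives

$$Q(\mathcal B)\le4\exp(-R^{24}\sqrt h/8).$$

By Eq. B.9, the $P$-probability that $\mathcal B$ occurs for some code is at most

$$2\exp\big((R+R^{22}/2-R^{24}/16)\sqrt h\big)\le e^{-\log^2T}.$$

Now take a run in $G_T$ outside the two exceptional events, and choose an accurate code by Step 1. Both sums are at most $R^{21}gh^{-1/4}$ in absolute value. Since $\sum_i|\zeta_i|\le R^{10}g$, replacing $\widehat\varphi_i$ by $\varphi'_i$ costs at most $2R^{11}\mathcal Eg\le2R^{22}gh^{-1/4}$.

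Finally, Eqs. 1 and B.4 give $\omega_T(b_i)=J\varphi_i+J'\varphi_i'$, where $J,J'$ do not depend on $i$. By (G1), $0\le J,J'\le\Lambda^2R^2/T\le R^3/T$. As $h\ge g$,

$$|S_I(H')-S_I(H)|\le\frac{R^3}T\,(2R^{21}+2R^{22})\,gh^{-1/4}\le\frac{R^{26}g^{3/4}}T.\qquad∎$$

### B.5 An Averaging Inequality

**Lemma 5.** *Almost surely, for all large $T$,*

$$\Big(1+\frac1R\Big)p_T\ge\sum_{i=s_0}^{T-1}\omega_T(b_i)\,p_i. \tag{B.11}$$

*Proof.* Work on $G_T$ and put $\bar g=w_T(C_T)$. By (G3) and (G4), for $i\in[s_0,T]$,

$$\bar g\ge R^{200},\qquad\frac{\bar g}T\le Rp_T,\qquad\max\{p_i,\pi_i(C_i)\}\le\frac{R^2\bar g}T. \tag{B.12}$$

Split $[s_0,T)$ into at most $2R^{11}$ intervals $I=[s,s')$ of length at most $\ell=\lceil T/R^{11}\rceil$. Children of $C_s$ belong to $C_T$, so $p_T\ge\sum_IS_I(C_s)$.

**From the clade to the archive.** For each interval, build an $\mathcal F_{s-1}$-measurable chain of sets. Let $H_0=C_s$, and let $H_1$ be $C_s$ together with the ancestors of $v$. Then add the remaining agents of $\mathcal A_s$ one at a time, parents before children. Record a new set whenever the weight $w_s$ has at least doubled since the last recorded set, and finish with $\mathcal A_s$.

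All sets after $H_0$ are ancestral. By (G4), each agent has weight at most $Rw_s(C_s)$, and $v$ has a bounded number of ancestors. Hence $w_s(H_{j+1})\le R^2w_s(H_j)$ for every $j$. By (G1), the chain has at most $\log_2(RT)+3\le R$ links.

Apply Lemma 4 to the first $R$ links of every interval. The failure probabilities are summable in $T$. Therefore, eventually,

$$\sum_I|S_I(C_s)-S_I(\mathcal A_s)|\le2R^{38}\frac{\bar g^{3/4}}T\le2R^{-12}\frac{\bar g}T. \tag{B.13}$$

**Births within an interval.** Since $\omega_i(\mathcal A_s)\le1$,

$$S_I(\mathcal A_s)\ge\sum_{i\in I}\omega_T(b_i)\Big(p_i-\omega_i(C_i\setminus C_s)-p_i\mathbf 1\{a_i\notin\mathcal A_s\}\Big). \tag{B.14}$$

By (G2) and (G3), an agent born at or after $s_0$ has $\pi$-mass and $\omega$-mass at most $R^3/T$ at all times up to $T$. Lemma 1 and Eq. B.12 then give, eventually and for all intervals,

$$|C_{s'}\setminus C_s|\le\frac{3\ell R^2\bar g}T,\qquad\#\{i\in I:a_i\notin\mathcal A_s\}\le\frac{3\ell^2R^3}T.$$

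So each of the two subtracted sums in Eq. B.14 is at most $3R^8(\ell/T)^2\,\bar g/T$. Over all intervals, they total at most $48R^{-3}\bar g/T$. Adding Eq. B.13 and using $\bar g/T\le Rp_T$, the whole error is at most $50R^{-2}p_T\le p_T/R$. ∎

### B.6 Proof of Theorem 1

**Clade shares.** Let $m_T>0$ be the minimum of $p_i$ over those $i\le T$ for which $v\in\mathcal A_i$. We show that $m_T$ has a positive limit.

By (G5), the coefficients $\omega_T(b_i)$ in Eq. B.11 sum to at least $1-\Lambda^2R^{-(1-\gamma)/2}$. Eventually at least $\alpha T/3$ children are admitted during $[s_0,T/2]$. By the floor, their coefficients sum to at least $\gamma\alpha/(3\Lambda^2)$. At any large $T$ with $p_T=m_T$, Eq. B.11 therefore gives

$$\Big(1+\frac1R\Big)m_T\ge\big(1-\Lambda^2R^{-(1-\gamma)/2}\big)m_T+\frac{\gamma\alpha}{3\Lambda^2}\big(m_{\lfloor T/2\rfloor}-m_T\big).$$

Since $\Lambda^4\le R^{(1-\gamma)/4}$, this rearranges to

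$$m_{\lfloor T/2\rfloor}\le\Big(1+\frac6{\gamma\alpha}T^{-\varepsilon}\Big)m_T,\qquad\varepsilon=\frac{\alpha\gamma(1-\gamma)}{1600}.$$

If $m_{2^{j+1}}<m_{2^j}$, the smaller minimum is attained at such a time $T\in(2^j,2^{j+1}]$, and $m_{2^j}\le m_{\lfloor T/2\rfloor}$. Thus, for all large $j$,

$$m_{2^j}\le\Big(1+\frac6{\gamma\alpha}2^{-j\varepsilon}\Big)m_{2^{j+1}}.$$

The product of these factors converges, so $m_\infty=\inf_tp_t>0$.

By Eq. B.4, the variables $\mathbf 1\{a_t\in C_t\}-p_t$ are bounded martingale differences. They remain so after multiplication by the admission indicator, which is a function of $y_t$. The strong law and Lemma 3(a) show that both lower limits in (a) are at least $m_\infty$. There are countably many choices of $v$, so (a) holds for all of them simultaneously.

**Effective number of lineages.** The root produces an admitted child with conditional probability at least $\gamma\alpha/t$, so it does so infinitely often. Part (a) applies to each of these founders. Two lineages with positive lower shares give $\limsup_T\max_cq_c(T)<1$. Since $\sum_cq_c^2\le\max_cq_c$, part (b) follows.

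**Parent diversity.** For the lineage indicator, $D(T)=1-1/L(T)$, and (b) applies. Now assume Eq. 4, and let $\Sigma_t=\sum_{a,a'\in\mathcal A_t}d(a,a')$. Its increment at time $t$ lies in $[0,2t+1]$ and has conditional mean at least $2\delta N_t$. Lemma 1 gives $\Sigma_t=\Omega(t^2)$.

Put $n=\lfloor T/3\rfloor$ and $\bar d(a)=T^{-1}\sum_{a'\in\mathcal A_n}d(a,a')\in[0,1]$. For $n<s\le2n$, the floor gives

$$\mathbb E[\bar d(a_s)\mid\mathcal F_{s-1}]\ge\gamma\Sigma_n/T^2.$$

By Lemma 1, $\sum_{n<s\le2n}\bar d(a_s)=\Omega(T)$. For $2n<t\le3n$, let $X_t=T^{-1}\sum_{n<s\le2n}d(a_s,a_t)\in[0,1]$. The floor gives

$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\frac\gamma T\sum_{n<s\le2n}\bar d(a_s)=\Omega(1).$$

A last application of Lemma 1 gives $D(T)\ge T^{-1}\sum_{2n<t\le3n}X_t=\Omega(1)$, which proves (c). ∎
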